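# Minimax-Optimal Noisy Contextual Search with a One-Pass Update

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual search, a learner guesses the value of an unknown linear function at adversarially chosen points and is told only whether each guess was too high or too low. The classical efficient algorithms discard every parameter that contradicts an answer, so they fail when answers are flipped with probability $p<1/2$. We give a noise-tolerant algorithm with the per-round cost of the ellipsoid method. For accuracy $\varepsilon\le1/\sqrt d$, it uses $O(d^2)$ time and memory per round and, over an infinite horizon, makes $O\big(d\log(e/(d\varepsilon^2))/(1-2p)^2\big)$ errors of size at least $\varepsilon$ in expectation. The algorithm is online mirror descent with a local norm that is updated after the answer is seen, an idea taken from one-pass reward modeling. The new ingredient is that the curvature added in a round may be negative. With matching lower bounds for $p\in[1/4,1/2)$, we determine the minimax rate of the $\varepsilon$-ball loss at every accuracy $\varepsilon\le1/6$, of the squared loss, which is logarithmic in the dimension, and of the pricing loss. All are attained in $O(d^2\log(ed))$ time per round or less.

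## 1 Introduction

Contextual search is the multidimensional form of binary search and a basic model of feature-based pricing. An adversary presents a context $x_t\in\mathbb R^d$, the learner guesses $x_t^\top\theta^*$, and one comparison bit comes back. The standard criteria are the number of guesses that miss by $\varepsilon$ or more (the $\varepsilon$-ball loss), the total error, and the lost revenue when the guess is a price.

With exact answers, the ellipsoid method makes $O(d^2\log(d/\varepsilon))$ mistakes in $O(d^2)$ time per round (Cohen et al., 2016). Approximating centroids of convex bodies reduces this to $O(d\log(d/\varepsilon))$ at a much larger polynomial cost (Lobel et al., 2017). Both methods maintain a set containing $\theta^*$, and one wrong answer can remove $\theta^*$ from it permanently.

Liu et al. (2021) studied answers that are flipped with probability $p$. Their noise-tolerant methods maintain weights over hypotheses, and their polynomial-time implementation concerns the noiseless case. Recently, Sakaue (2026) found the minimax absolute loss under such noise: it is of order $\sqrt d/\beta^2$, where $\beta=1-2p$. That bound implies $O(\sqrt d/(\varepsilon\beta^2))$ mistakes, which is exponentially worse in the accuracy than binary search. This leaves the following question.

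> *Can noisy contextual search be solved with the optimal number of mistakes, at the cost of one ellipsoid step per round?*

We show that it can, with one extra logarithmic factor in the running time when $\varepsilon>1/\sqrt d$. The optimal number of mistakes is of order $\mathcal E(d,\varepsilon)/\beta^2$, where

$$
\mathcal E(d,\varepsilon)=\begin{cases} d\log\big(e/(d\varepsilon^2)\big), & d\varepsilon^2\le1,\\ \varepsilon^{-2}\log(ed\varepsilon^2), & d\varepsilon^2>1.\end{cases}
$$

To our knowledge, no polynomial-time algorithm was known to make $O(d\log(1/\varepsilon))$ mistakes under a constant flip rate.

**Table 1.** Total loss and time per round. A dash means that we make no claim about running time, and $\dagger$ marks a consequence of the cited absolute-loss bound. Our lower bounds assume $p\in[1/4,1/2)$.

| Loss | Random flips | Bound | Time | Reference |
|---|---|---|---|---|
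| $\varepsilon$-ball | no | $O(d^2\log(d/\varepsilon))$ | $O(d^2)$ | Cohen et al. (2016) |
| | no | $O(d\log(d/\varepsilon))$ | polynomial | Lobel et al. (2017) |
| | yes | $O(\sqrt d/(\varepsilon\beta^2))^\dagger$ | – | Sakaue (2026) |
| | yes | $\Theta(\mathcal E(d,\varepsilon)/\beta^2)$ | $O(d^2\log(e+d\varepsilon^2))$ | Theorem 1 |
| Absolute | no | $12\sqrt d$ | – | Cosson et al. (2026) |
| | yes | $\Theta(\sqrt d/\beta^2)$ | – | Sakaue (2026) |
| | yes | $\Theta(\sqrt d/\beta^2)$ | $O(d^2)$ | Theorem 2 |
| Squared | yes | $O(\sqrt d/\beta^2)^\dagger$ | – | Sakaue (2026) |
| | yes | $\Theta(\log(ed)/\beta^2)$ | $O(d^2\log(ed))$ | Theorem 2 |
| Pricing | no | $O(d\log\log T+d\log d)$ | polynomial | Liu et al. (2021) |
| | yes | $\Theta(d\log T/\beta^2)$ | $O(d^2)$ | Theorem 3 |

Our starting point is the one-pass estimator that Li et al. (2025) developed for reinforcement learning from human feedback. It compresses a history of binary comparisons into one vector and one local norm, and it chooses the curvature of each round after seeing the label. Their curvature comes from the logistic likelihood. A flipped threshold comparison has a piecewise constant likelihood, which offers no curvature, so we obtain it from a randomized test instead.

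Our contributions are the following.

- We design a mirror descent update with *signed* curvature and prove one drift inequality for it, valid for a class of matrix regularizers.
- We apply this inequality to the $\varepsilon$-ball, symmetric and pricing losses, and prove matching lower bounds.
- We give a variant that succeeds with high probability and also tolerates a known number of adversarial answers.

**Organization.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 develops the update, and Section 5 applies it to the three types of loss. Section 6 covers implementation and the robust variant. Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Contextual search.** Kleinberg and Leighton (2003) solved one-dimensional pricing. Cohen et al. (2016) and Lobel et al. (2017) treated the contextual problem, and the latter also proved a noiseless lower bound of order $d\log(1/(\varepsilon\sqrt d))$. Horizon-free bounds on the absolute loss are due to Paes Leme and Schneider (2018) and Liu et al. (2021). We borrow from Liu et al. the device of guessing at a random side of a central estimate.

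Cosson et al. (2026) obtain expected absolute loss $12\sqrt d$ without noise, using a trace-square-root potential. Our regularizer $\operatorname{tr}H^{-1}$ equals $\operatorname{tr}\sqrt\Sigma$ for $\Sigma=H^{-2}$, and the noiseless absolute-loss case of our results should be credited to them.

**Noisy and corrupted answers.** Noisy binary search is classical (Burnashev and Zigangirov, 1974). In higher dimension, Liu et al. (2021) obtain absolute loss $O(d\log T)$ by reweighting hypotheses, and $\operatorname{poly}(d)$ by a multiscale refinement. Logarithmic dependence on the accuracy is therefore to be expected when computation is unlimited. Sakaue (2026) derives the optimal absolute loss, also with high probability, from a small-loss bound for online convex optimization.

Krishnamurthy et al. (2021) allow $C$ adversarial answers. In that model, Paes Leme et al. (2022) obtain $O(C+d\log(1/\varepsilon))$ mistakes by updating a density, and give an efficient algorithm for the absolute loss. Under random flips $C$ is about $pT$, so these bounds grow linearly with the horizon.

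**One-pass estimation.** The estimator of Li et al. (2025) builds on Faury et al. (2022) and Zhang and Sugiyama (2023). We keep its form and its method of analysis, which telescopes the estimation error in the changing local norm. Log-determinant and trace-power potentials are standard in matrix online learning; see, for example, Allen-Zhu et al. (2015). Covariance updates of both signs also appear in evolution strategies (Jastrebski and Arnold, 2006).

## 3 Problem Setup

An unknown vector $\theta^*$ with $\|\theta^*\|_2\le1$ is fixed in advance. We write $\|x\|_H^2=x^\top Hx$, and logarithms are natural.

**Definition 1 (Noisy contextual search).** Each round $t$ has three steps.

1. Knowing $\theta^*$ and the past, the adversary reveals a context $x_t$ with $\|x_t\|_2\le1$ and picks a hidden function $q_t:\mathbb R\to[0,1]$.
2. The learner submits a guess $g_t\in\mathbb R$, possibly using fresh randomness.
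3. The correct answer is $+1$ if $x_t^\top\theta^*\ge g_t$ and $-1$ otherwise. It is flipped with conditional probability $q_t(g_t)$, and the learner observes the result $y_t$.

The error $\mathrm{err}_t=|g_t-x_t^\top\theta^*|$ is not observed.

**Assumption 1.** The learner knows numbers $p,\nu\ge0$ such that $q_t\le p$, $\ \sup q_t-\inf q_t\le\nu$, and $\beta:=1-2p-\nu>0$.

**Remark 1.** If the flip probability does not depend on the current guess, then $\nu=0$, $\beta=1-2p$, and every $p<1/2$ is allowed. This includes the independent flips of Liu et al. (2021). Arbitrary dependence on the guess is covered by $\nu=p$, provided $p<1/3$.

Our lower bounds use independent flips, $q_t\equiv p\in[1/4,1/2)$, and contexts fixed in advance. We call this the *standard model*.

## 4 Our Framework

We first describe the general one-pass update and the obstacle it meets here. We then introduce signed curvature and state its guarantee.

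### 4.1 General framework for one-pass estimation

The state is a vector $\theta_t$ and a matrix $H_t\succ0$. Given scalars $a_t$ and $b_t$, mirror descent with a local norm sets

$$
H_{t+1}=H_t+a_tx_tx_t^\top,\qquad
\theta_{t+1}=\arg\min_{\theta\in\mathbb R^d}\Big\{-b_ty_tx_t^\top\theta+\tfrac12\|\theta-\theta_t\|_{H_{t+1}}^2\Big\}.\tag{1}
$$

Define

$$
u_t=x_t^\top H_t^{-1}x_t,\qquad r_t=x_t^\top(\theta^*-\theta_t),\qquad Q_t=\|\theta^*-\theta_t\|_{H_t}^2 .
$$

If $1+a_tu_t>0$, then $H_{t+1}\succ0$ and $\theta_{t+1}=\theta_t+b_ty_tH_{t+1}^{-1}x_t$. Expanding the square gives

$$
Q_{t+1}-Q_t=a_tr_t^2-2b_ty_tr_t+\frac{b_t^2u_t}{1+a_tu_t}.\tag{2}
$$

Geometric progress calls for $a_t$ of order $1/u_t$. Positive curvature of this size costs a term quadratic in $r_t$, while the gradient step earns only a linear one. The cost dominates when the estimate is poor along $x_t$.

### 4.2 One-pass search with signed curvature

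**Choosing the sign.** We guess a little above or below $x_t^\top\theta_t$, choosing the side at random. Call the answer *outward* if it points away from $x_t^\top\theta_t$. For $\nu=0$, an outward answer has probability at most $p$ when the true value lies between the two candidate guesses, and probability $1/2$ otherwise. We add curvature after an inward answer and remove some after an outward one. With suitable weights, the term $a_tr_t^2$ has negative mean whenever $|r_t|$ is large.

**Choosing the width.** The distance between the two candidates is set by a regularizer, which will depend on the loss.

**Definition 2.** Let $K\ge2$. A differentiable function $G\ge0$ on positive definite matrices is *$K$-regular* if $-\nabla G(H)\succ0$ and

$$
G(H+axx^\top)\le G(H)-av^2+Ka^2uv^2\qquad\text{whenever } |a|u\le1/K,
$$

where $u=x^\top H^{-1}x$ and $v^2=-x^\top\nabla G(H)x$.

We use two families, indexed by a real $\tau>0$ and an integer $k\ge1$:

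$$
G^{\log}_\tau(H)=\log\det(I+\tau^{-2}H^{-1}),\qquad G_k(H)=\tfrac1k\operatorname{tr}(H^{-k}).
$$

Appendix A shows that they are $2$-regular and $4k$-regular, respectively.

> **Algorithm 1: One-Pass Search with Signed Curvature**
>
> **Input:** a $K$-regular $G$ and $\lambda>0$.
>
> Set $\alpha=\beta/(40K)$, $\ m=p+\beta/4$, $\ \theta_1=0$ and $H_1=\lambda I$. In round $t$:
>
> 1. Compute $u_t$ and $v_t=\big(-x_t^\top\nabla G(H_t)x_t\big)^{1/2}$.
> 2. Draw $s_t\in\{-1,+1\}$ uniformly. Guess $x_t^\top\theta_t+s_tv_t/2$, clipped to $[-2,2]$.
> 3. Observe $y_t$ and set $o_t=\mathbf 1\{y_t=s_t\}$.
> 4. Apply (1) with $a_t=\alpha(m-o_t)/u_t$ and $b_t=3\alpha v_t/(8u_t)$.

Since $|a_t|u_t\le\alpha<1$, the matrix stays positive definite. Clipping neither changes the correct answer nor increases the error. Hence

$$
\mathrm{err}_t\le3,\qquad \mathrm{err}_t^2\le(|r_t|+v_t/2)^2\le\tfrac54(v_t^2+r_t^2).\tag{3}
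$$

After seeing $x_t$, the learner may also *skip* the round, making any guess and leaving its state unchanged. The other rounds are *active*. If $x_t=0$, it skips and guesses $0$ at no loss.

### 4.3 Theoretical guarantee

**Lemma 1.** Let $\bar\Psi=\lambda+G(\lambda I)$ and $W_t=(v_t^2+r_t^2)/u_t$. Under Assumption 1, Algorithm 1 satisfies

$$
\mathbb E\sum_{t\text{ active}}W_t\le\frac{400K\bar\Psi}{\beta^2},
$$

where the sum runs over an infinite horizon. Moreover, for every $\delta\in(0,1)$,

$$
\Pr\big[\forall t\ge1:\ \|\theta^*-\theta_t\|_{H_t}^2\le\bar\Psi/\delta\big]\ge1-\delta .
$$

**Comparison with the ellipsoid method.** An ellipsoid that must contain half of its predecessor can reduce its log-volume by only $O(1/d)$ per step. Algorithm 1 has no containment requirement. It changes $\log\det H_t$ by a dimension-free amount when $K$ is constant, and later answers undo any excessive contraction. This saves a factor of $d$ even when $p=0$.

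## 5 Applications to Three Types of Loss

All upper bounds below hold under Assumption 1, and all hidden constants are universal.

### 5.1 The $\varepsilon$-ball loss

If $d\varepsilon^2\le1$, we use $G^{\log}_\varepsilon$ with $\lambda=d$. Otherwise we use $G_k$ with $k=\lceil\log(ed\varepsilon^2)\rceil$ and $\lambda=d^{1/(k+1)}$.

**Theorem 1.** For every $\varepsilon\in(0,1]$, Algorithm 1 with these choices ensures

$$
\mathbb E\sum_{t=1}^\infty\mathbf 1\{\mathrm{err}_t\ge\varepsilon\}=O\big(\mathcal E(d,\varepsilon)/\beta^2\big).
$$

In the standard model with $\varepsilon\le1/6$, every learner makes $\Omega(\mathcal E(d,\varepsilon)/\beta^2)$ such mistakes in expectation on some instance.

**Remark 2.** The lower bound allows unlimited time and memory. Forgetting all past answers therefore costs only a constant factor.

### 5.2 Symmetric losses

**Theorem 2.** For every integer $k\ge1$, Algorithm 1 with $G_k$ and $\lambda=d^{1/(k+1)}$ ensures

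$$
\mathbb E\sum_{t=1}^\infty\mathrm{err}_t^{2k/(k+1)}\le\frac{2000(k+1)\,d^{1/(k+1)}}{\beta^2}.\tag{4}
$$

In particular, $k=1$ gives expected absolute loss $O(\sqrt d/\beta^2)$, and $k=\lceil\log(ed)\rceil$ gives expected squared loss $O(\log(ed)/\beta^2)$. Both rates are minimax optimal in the standard model.

**Remark 3.** The absolute-loss rate is that of Sakaue (2026); here it is attained with $O(d^2)$ time and memory per round. The squared-loss rate replaces the factor $\sqrt d$ implied by that result with $\log(ed)$.

### 5.3 The pricing loss

Suppose that $x_t^\top\theta^*\ge0$, that guesses are nonnegative prices, and that the horizon $T\ge2$ is known. The regret is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\Big(x_t^\top\theta^*-g_t\mathbf 1\{g_t\le x_t^\top\theta^*\}\Big).
$$

Noise affects the report of a sale, not the sale itself. We explore only when the confidence ellipsoid of Lemma 1 is wide along $x_t$.

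> **Algorithm 2: Pricing**
>
> Use $G^{\log}_\tau$ with $\tau=T^{-5}$ and $\lambda=d$. In round $t$:
>
> 1. If $u_t\ge\tau^2$, run a round of Algorithm 1, clipping the guess to $[0,2]$.
> 2. Otherwise post $\max\{0,\,x_t^\top\theta_t-1/T\}$ and skip the update.

**Theorem 3.** Algorithm 2 ensures $\mathbb E\,\mathrm{Reg}_T=O(d\log T/\beta^2)$. In the standard model with $d\ge2$ and $T\ge d^3/\beta^4$, every learner has $\mathbb E\,\mathrm{Reg}_T=\Omega(d\log T/\beta^2)$ on some instance.

## 6 Practical Implementation

### 6.1 Computation of the update

We count arithmetic operations and square roots on real numbers. The algorithm stores $A_t=H_t^{-1}$. By the Sherman–Morrison formula,

$$
A_{t+1}=A_t-\frac{a_t}{1+a_tu_t}A_tx_tx_t^\top A_t,\qquad
\theta_{t+1}=\theta_t+\frac{b_ty_t}{1+a_tu_t}A_tx_t .
$$

For $G^{\log}_\tau$, we maintain $B_t=(H_t+\tau^{-2}I)^{-1}$ in the same way and compute $v_t^2=x_t^\top(A_t-B_t)x_t$. For $G_k$, the width $v_t^2=x_t^\top A_t^{k+1}x_t$ takes $k+1$ matrix–vector products. A round thus costs $O(d^2)$ or $O(kd^2)$ time, respectively, and the memory is $O(d^2)$ in both cases.

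### 6.2 High probability and corrupted answers

A run of misleading answers can increase $Q_t$ geometrically. Slowly discounting the local norm limits the damage. Suppose that, in at most $C$ rounds, an adversary may overwrite $y_t$ after seeing both the guess and the noisy answer. Given $\varepsilon,\delta\in(0,1)$ and $C$, set

$$
\Lambda=2+300\log(1/\delta)+8\beta C,\qquad L=\Lambda+\log(50d/\varepsilon^2),\qquad \gamma=\frac{\beta^2}{8000d}.
$$

> **Algorithm 3: Discounted Search**
>
> Use $G^{\log}_\tau$ with $\tau=e^{-L}$ and $\lambda=1$. In round $t$:
>
> 1. If $x_t^\top H_t^{-1}x_t\ge\tau^2$, replace $H_t$ by $(1-\gamma)H_t$ and then run a round of Algorithm 1.
> 2. Otherwise guess $x_t^\top\theta_t$ and skip the update.

**Theorem 4.** Let $\nu=0$. With probability at least $1-\delta$, every skipped round of Algorithm 3 has $\mathrm{err}_t<\varepsilon$, and the total number of active rounds is

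$$
O\Big(\frac{d\log(ed/(\varepsilon\delta))}{\beta^2}+\frac{dC}{\beta}\Big).
$$

**Remark 4.** Discounting is not a rank-one change of $H_t+\tau^{-2}I$, so an active round of this variant costs $O(d^3)$ time. Skipped rounds cost $O(d^2)$, and the memory remains $O(d^2)$. The bound of Paes Leme et al. (2022) has a better dependence on $C$ and does not require knowing it. Theorem 4 instead gives polynomial running time and tolerates random flips as well.

## 7 Conclusion

A local norm that depends on the observed answer, and is allowed to shrink, suffices for minimax-optimal contextual search under random flips. The resulting algorithms keep no past answers and take nearly quadratic time per round.

Three questions remain. When the flip probability depends arbitrarily on the guess, our analysis stops at $p=1/3$. We do not know whether the term $dC$ in Theorem 4 can be reduced to $C$ in polynomial time. Finally, we have not analyzed finite-precision arithmetic.

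## References

- Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
- M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 1974.
- M. C. Cohen, I. Lobel and R. Paes Leme. Feature-based dynamic pricing. EC, 2016.
- R. Cosson, F. Fusco, A. Gupta, S. Leonardi, R. Paes Leme and M. Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.
- L. Faury, M. Abeille, K.-S. Jun and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. AISTATS, 2022.
- G. A. Jastrebski and D. V. Arnold. Improving evolution strategies through active covariance matrix adaptation. IEEE CEC, 2006.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.
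- A. Krishnamurthy, T. Lykouris, C. Podimata and R. Schapire. Contextual search in the presence of irrational agents. STOC, 2021.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L.-F. Li, Y.-Y. Qian, P. Zhao and Z.-H. Zhou. Provably efficient online RLHF with one-pass reward modeling. NeurIPS, 2025. arXiv:2502.07193.
- A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. SODA, 2021. arXiv:2003.01703.
- I. Lobel, R. Paes Leme and A. Vladu. Multidimensional binary search for contextual decision-making. EC, 2017.
- R. Paes Leme, C. Podimata and J. Schneider. Corruption-robust contextual search through density updates. COLT, 2022. Extended version: arXiv:2206.07528.
- R. Paes Leme and J. Schneider. Contextual search via intrinsic volumes. FOCS, 2018.
- S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
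- Y.-J. Zhang and M. Sugiyama. Online (multinomial) logistic bandit: improved regret and constant computation cost. NeurIPS, 2023.

## A Useful Lemmas

In this appendix, $u$ and $v$ are as in Definition 2. Let $\sigma_i>0$ be the eigenvalues of $A=H^{-1}$, and let $x_i$ be the coordinates of $x\ne0$ in the corresponding eigenbasis.

**Lemma 2.** The function $G^{\log}_\tau$ is $2$-regular. If $\|x\|_2\le1$, then $u^2/(u+\tau^2)\le v^2\le u$. In particular, $v^2/u\ge1/2$ when $u\ge\tau^2$.

*Proof.* Write $G=G^{\log}_\tau$, so that $G(H)=\log\det(H+\tau^{-2}I)-\log\det H$. Then $-\nabla G(H)=H^{-1}-(H+\tau^{-2}I)^{-1}\succ0$. Thus $v^2=u-u'\le u$, where $u'=x^\top(H+\tau^{-2}I)^{-1}x$.

For $|a|u\le1/2$, the matrix determinant lemma gives

$$
G(H+axx^\top)-G(H)=\log\frac{1+au'}{1+au}=-\int_{u'}^{u}\frac{a}{1+ah}\,dh.\tag{5}
$$

On the range of integration,

$$
-\frac a{1+ah}=-a+\frac{a^2h}{1+ah}\le-a+2a^2u,
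$$

which proves regularity.

Finally, $v^2=\sum_ix_i^2\sigma_i^2/(\sigma_i+\tau^2)$. By Cauchy–Schwarz,

$$
u^2=\Big(\sum_ix_i^2\sigma_i\Big)^2\le v^2\sum_ix_i^2(\sigma_i+\tau^2)\le v^2(u+\tau^2).\qquad\square
$$

**Lemma 3.** The function $G_k$ is $4k$-regular. If $\|x\|_2\le1$, then $u\le v^{2/(k+1)}$.

*Proof.* We have $-\nabla G_k(H)=A^{k+1}\succ0$, so $v^2=\sum_ix_i^2\sigma_i^{k+1}$. The second claim follows from Hölder's inequality and $\sum_ix_i^2\le1$.

For regularity, let $|a|u\le1/(4k)$, $\ \xi=Ax$ and $c=a/(1+au)$. Then $(H+axx^\top)^{-1}=A-c\,\xi\xi^\top$ and $|c|\le\frac43|a|$.

Put $M_n=x^\top A^{n+1}x/u$. This is the $n$-th moment of the probability measure with mass $x_i^2\sigma_i/u$ at $\sigma_i$. Hence $M_n\le M_k^{n/k}$ for $1\le n\le k$. Also $uM_k=v^2$.

Expand $(A-c\,\xi\xi^\top)^k$ into $2^k$ products. By cyclicity of the trace, each of the $\binom kj$ products with $j\ge1$ rank-one factors has trace

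$$
(-c)^j\prod_{i=1}^j\xi^\top A^{n_i-1}\xi=(-cu)^j\prod_{i=1}^jM_{n_i}
$$

for some integers $n_i\ge1$ with sum $k$. This equals $-cv^2$ when $j=1$, and its absolute value is at most $(|c|u)^jM_k$ in general.

Set $h=k|c|u\le1/3$. Then $\sum_{j\ge2}\binom kj(|c|u)^j\le e^h-1-h\le h^2$. Therefore

$$
G_k(H+axx^\top)-G_k(H)\le-cv^2+kc^2uv^2\le-av^2+\Big(\frac43+\frac{16k}9\Big)a^2uv^2,
$$

where the last step uses $-c=-a+a^2u/(1+au)$. The coefficient in parentheses is at most $4k$. $\square$

## B Proof of Lemma 1

Let $\Psi_t=Q_t+G(H_t)\ge0$. Then $\Psi_1\le\bar\Psi$, and $\Psi_t$ does not change in skipped rounds.

Fix an active round and drop its index. Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $q_t$. Under this conditioning, $u$, $v$ and $z=r/v$ are fixed.

**Step 1: reduction to one variable.** Since $|a|u\le\alpha\le1/80$, the last term of (2) is at most $\alpha^2v^2/u$. Since $\alpha\le1/K$, Definition 2 applies. Adding it to (2) gives

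$$
\Psi_{t+1}-\Psi_t\le\frac{\alpha v^2}{u}\big(D+(K+1)\alpha\big),\qquad D=(m-o)(z^2-1)-\tfrac34yz.\tag{6}
$$

We claim that

$$
\mathbb E_tD\le-\tfrac3{20}\beta(1+z^2).\tag{7}
$$

Let $q_+$ and $q_-$ be the flip probabilities at the guesses made when $s=+1$ and $s=-1$. Both are at most $p$, and $\rho=|q_+-q_-|\le\nu$.

**Step 2: the case $-1/2\le z<1/2$.** The correct answer is $-s$. Hence

$$
\mathbb E_to=\frac{q_++q_-}2\le p-\frac\rho2,\qquad \mathbb E_ty=q_+-q_- .
$$

Using $z^2-1\le-3/4$ and $|z|\le1/2$, we get

$$
\mathbb E_tD\le-\frac34\Big(\frac\beta4+\frac\rho2\Big)+\frac38\rho=-\frac{3\beta}{16}.
$$

Since $1+z^2\le5/4$, this gives (7).

**Step 3: the case $z\ge1/2$.** The correct answer is $+1$ for both guesses. Hence

$$
\mathbb E_to=\frac{1-q_++q_-}2,\qquad \mathbb E_ty=1-q_+-q_- .
$$

Put $n=\mathbb E_to-m$. Then

$$
n\ge\frac{1-\nu}2-p-\frac\beta4=\frac\beta4,\qquad
\mathbb E_ty=2\,\mathbb E_to-2q_-\ge2n+\frac\beta2 .
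$$

Since $z^2+\frac32z-1=(z-\frac12)(z+2)\ge0$, it follows that

$$
\mathbb E_tD\le-n\Big(z^2+\frac32z-1\Big)-\frac38\beta z\le-\frac\beta4(z^2+3z-1).
$$

For $z\ge1/2$ we have $z^2+3z-1\ge z^2+\frac12\ge\frac35(1+z^2)$, which gives (7).

If $z<-1/2$, both correct answers are $-1$. The same calculation applies after negating $z$, $y$ and $s$, which leaves $D$ unchanged.

**Step 4: telescoping.** We have $(K+1)\alpha\le\beta/20$. Thus (6) and (7) yield

$$
\mathbb E_t[\Psi_{t+1}-\Psi_t]\le-\frac{\alpha\beta}{10}W_t .\tag{8}
$$

This holds from any state $(\theta_t,H_t)$ with $H_t\succ0$. Sum (8) up to a finite horizon, use $\Psi\ge0$, and let the horizon grow. Monotone convergence gives

$$
\mathbb E\sum_{t\text{ active}}W_t\le\frac{10\bar\Psi}{\alpha\beta}=\frac{400K\bar\Psi}{\beta^2}.
$$

By (8), $\Psi_t$ is also a nonnegative supermartingale. The second claim follows from Ville's inequality and $Q_t\le\Psi_t$. $\square$

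## C Proof of Theorem 1

**Upper bound for $d\varepsilon^2\le1$.** If $u_t\ge\varepsilon^2$, then $W_t\ge1/2$ by Lemma 2. If $u_t<\varepsilon^2$ and $\mathrm{err}_t\ge\varepsilon$, then $W_t\ge4/5$ by (3). Thus $\mathbf 1\{\mathrm{err}_t\ge\varepsilon\}\le2W_t$. By Lemma 1, the expected number of mistakes is at most

$$
\frac{1600\,d}{\beta^2}\Big(1+\log\Big(1+\frac1{d\varepsilon^2}\Big)\Big)\le\frac{3200\,\mathcal E(d,\varepsilon)}{\beta^2}.
$$

**Upper bound for $d\varepsilon^2>1$.** We use (4), which Appendix D derives directly from Lemmas 1 and 3. Dividing it by $\varepsilon^{2k/(k+1)}$ bounds the expected number of mistakes by

$$
\frac{2000(k+1)(d\varepsilon^2)^{1/(k+1)}}{\varepsilon^2\beta^2}.
$$

Our choice of $k$ gives $(d\varepsilon^2)^{1/(k+1)}\le e$ and $k+1\le3\log(ed\varepsilon^2)$.

For the lower bounds we draw $\theta^*$ from a prior on the unit ball. Some fixed $\theta^*$ then attains at least the average loss.

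**Lower bound for $d\varepsilon^2\le1/9$.** The interval $[-d^{-1/2},d^{-1/2}]$ contains a grid of $M=\lfloor1/(\varepsilon\sqrt d)\rfloor+1\ge4$ points with spacing $2\varepsilon$. Draw the coordinates of $\theta^*$ independently and uniformly from this grid. Present each basis vector $\mathbf e_i$ for $\ell=1+\lfloor\log M/(4\beta^2)\rfloor$ consecutive rounds.

The history before these rounds is independent of $\theta_i^*$. By Lemma 4(e), the learner's information about $\theta_i^*$ before any of these guesses is at most $(\ell-1)\beta^2\le\frac14\log M$. A guess with error below $\varepsilon$ identifies $\theta_i^*$. By Fano's inequality, this has probability at most $\frac14+\frac{\log2}{\log M}\le\frac34$.

The expected number of mistakes is therefore at least $d\ell/4\ge d\log M/(16\beta^2)$. Finally, $\log M\ge\frac14\log(e/(d\varepsilon^2))$ in this range.

**Lower bound for $d\varepsilon^2>1/9$.** Let $J=\lfloor1/(36\varepsilon^2)\rfloor\ge1/(72\varepsilon^2)$ and $n=\lfloor d/J\rfloor\ge\max\{4,18d\varepsilon^2\}$. Form $J$ disjoint blocks of $n$ coordinates, and set any remaining coordinates to zero.

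Independently for each block, with probability $1/2$ all its coordinates are zero. Otherwise one uniformly chosen coordinate equals $2\varepsilon$ and the rest are zero. Then $\|\theta^*\|_2^2\le4J\varepsilon^2\le1$. Present each basis vector for $\ell=1+\lfloor\log n/(8\beta^2)\rfloor$ consecutive rounds.

Fix a block and condition on the parameters outside it. Let $P_0$ be the law of the interaction when the block is zero, and $P_i$ the law when its $i$-th coordinate is nonzero. Let $E_i$ be the event that at least half of the guesses on that coordinate have absolute value at least $\varepsilon$.

Under $P_0$, the event $E_i$ entails at least $\ell/2$ mistakes on that coordinate. Under $P_i$, so does $E_i^c$. The expected number of mistakes in the block is thus at least

$$
\frac\ell4\sum_{i=1}^n\Big(P_0(E_i)+\frac1nP_i(E_i^c)\Big).\tag{9}
$$

Stop the transcript at the last guess on coordinate $i$. Only $\ell-1$ of its answers can have different conditional laws under $P_i$ and $P_0$. By the chain rule and Lemma 4(e), the stopped laws satisfy

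$$
\mathrm{KL}(P_i\|P_0)\le4\beta^2(\ell-1)\le\tfrac12\log n .
$$

If $P_i(E_i)\ge1/2$, Lemma 4(d) gives $P_0(E_i)\ge1/(4n)$. Otherwise $P_i(E_i^c)>1/2$. In either case the $i$-th summand of (9) is at least $1/(4n)$, so (9) is at least $\ell/16$.

Summing over blocks gives at least $J\log n/(128\beta^2)$ mistakes. If $d\varepsilon^2>1$, then $\log n\ge\log(ed\varepsilon^2)$. If $d\varepsilon^2\le1$, then $\mathcal E(d,\varepsilon)\le\varepsilon^{-2}$ and $\log n\ge1$. In both cases $J\log n\ge\mathcal E(d,\varepsilon)/72$. $\square$

## D Proof of Theorem 2

By Lemma 3, $u_t\le(v_t^2+r_t^2)^{1/(k+1)}$. Together with (3), this gives

$$
W_t\ge(v_t^2+r_t^2)^{k/(k+1)}\ge\tfrac45\,\mathrm{err}_t^{2k/(k+1)}.
$$

Here $K=4k$ and $\bar\Psi=(1+1/k)\,d^{1/(k+1)}$, so Lemma 1 proves (4). The case $k=1$ is the absolute loss.

Since $\mathrm{err}_t\le3$, we have $\mathrm{err}_t^2\le3\,\mathrm{err}_t^{2k/(k+1)}$. For $k=\lceil\log(ed)\rceil$ we also have $d^{1/(k+1)}\le e$, which gives the squared-loss bound.

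The lower bounds follow from that of Theorem 1. With $\varepsilon=1/(6\sqrt d)$, the expected absolute loss is $\Omega(\varepsilon\,\mathcal E(d,\varepsilon)/\beta^2)=\Omega(\sqrt d/\beta^2)$. With $\varepsilon=1/6$, the expected squared loss is $\Omega(\mathcal E(d,1/6)/\beta^2)=\Omega(\log(ed)/\beta^2)$. $\square$

## E Proof of Theorem 3

**Upper bound.** Each round costs at most $1$, so we may assume $T\ge d$. Values are nonnegative, so clipping to $[0,2]$ preserves the correct answer and Lemma 1 applies. Active rounds have $W_t\ge1/2$ by Lemma 2. Their expected number is therefore at most $1600\bar\Psi/\beta^2$, where

$$
\bar\Psi=d+d\log\big(1+1/(d\tau^2)\big)=O(d\log T).
$$

Using $\log(1+h^2)\le h$ for $h\ge0$, we also have $\bar\Psi\le T+\sqrt T/\tau$. Hence $\tau^2T^3\bar\Psi\le T^{-6}+T^{-3/2}\le1$.

With probability at least $1-1/T$, we have $Q_t\le T\bar\Psi$ for all $t$. On this event, every skipped round satisfies

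$$
r_t^2\le u_tQ_t\le\tau^2T\bar\Psi\le T^{-2}.
$$

The posted price is then at most the value and within $2/T$ of it. Thus $\mathbb E\,\mathrm{Reg}_T\le1600\bar\Psi/\beta^2+3$.

**Lower bound.** We use the standard two-point argument for bandits (Lattimore and Szepesvári, 2020, Chapter 16). Let $n=d-1$, draw $\zeta$ uniformly from $\{0,1\}^n$, and set

$$
\theta^*=\frac1{\sqrt2}\Big(\mathbf e_d+\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\mathbf e_i\Big).
$$

Present each context $(\mathbf e_d+\mathbf e_i)/\sqrt2$ for $\ell=\lfloor T/n\rfloor$ rounds, and use the zero context in any remaining rounds. The $i$-th context has value $\frac12+\zeta_ih$, where $h=1/(2\sqrt n)$.

Fix $i$ and the other coordinates of $\zeta$. For $j\in\{0,1\}$, let $P_j$ be the law when $\zeta_i=j$, and let $R_j$ be the expected regret on the $i$-th context. Let $N$ count the prices on that context that lie in $(\frac12,\frac12+h]$.

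Only these $N$ rounds distinguish the two laws, and each costs $1/2$ under $P_0$. Hence $\mathrm{KL}(P_0\|P_1)\le4\beta^2\,\mathbb E_0N\le8\beta^2R_0$. Under $P_1$, each of the other $\ell-N$ rounds costs at least $h$. Since $h\le1/2$, Lemma 4(d) gives

$$
R_0+R_1\ge\frac{h\ell}2\big(P_0(N\ge\ell/2)+P_1(N<\ell/2)\big)\ge\frac{h\ell}4e^{-8\beta^2R_0}.
$$

We have $h\ell\ge T/(4d^{3/2})$. So either $R_0\ge\log T/(32\beta^2)$, or

$$
R_0+R_1\ge\frac{T^{3/4}}{16d^{3/2}}\ge\frac{T^{1/4}}{16\beta^2}\ge\frac{\log T}{64\beta^2}.
$$

Averaging over $\zeta$ and summing over $i$ gives $\mathbb E\,\mathrm{Reg}_T\ge(d-1)\log T/(128\beta^2)$. $\square$

## F Proof of Theorem 4

Write $G=G^{\log}_\tau$ and $\omega=\alpha\beta=\beta^2/80$. Then $\alpha^2=\omega/80$ and $\gamma=\omega/(100d)$. Let $S=50d$ and define

$$
\Phi_t=\varphi(Q_t)+G(H_t)\ge0,\qquad\varphi(Q)=S\log(1+Q/S).
$$

The function $\varphi$ is concave and satisfies $Q\varphi'(Q)=S(1-\varphi'(Q))$.

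Fix an active round. Let $\bar Q=(1-\gamma)Q_t$ be the squared error after discounting, and let $w=\varphi'(\bar Q)\in(0,1]$. The quantities $u$, $v$ and $W$ below are computed after discounting. Discounting only increases $u$, so Lemma 2 gives $1/2\le v^2/u\le1$.

**Step 1: the discount.** By concavity, discounting changes $\varphi$ by at most

$$
-\gamma Q_t\varphi'(Q_t)=-\gamma S\big(1-\varphi'(Q_t)\big)\le-\frac\omega2(1-w).
$$

It increases $G$ by at most $-d\log(1-\gamma)\le2d\gamma=\omega/50$. Its total contribution is thus at most $c=\omega/50-(1-w)\omega/2$.

**Step 2: the update.** Let $\Delta Q$ and $\Delta G$ be the changes caused by (1). By concavity, they change $\Phi$ by at most $Y=w\,\Delta Q+\Delta G$.

Put $V=wW+1-w$. Since $1/2\le W\le1+\bar Q$ and $w\bar Q\le S$, we have $1/2\le V\le51d$. For either answer, (2) gives $|\Delta Q|\le2\alpha W$, and (5) gives $|\Delta G|\le2\alpha$. Therefore

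$$
|Y|\le6\alpha V.\tag{10}
$$

From now on, evaluate $Y$ at the noisy answer *before* any overwriting. Since $\nu=0$, the formulas in Appendix B give $\mathbb E_to-m\le\beta/4$. By regularity, $\mathbb E_t\Delta G\le\omega/4+2\alpha^2\le\omega/3$.

Write $Y=w(\Delta Q+\Delta G)+(1-w)\Delta G$ and apply (8). We obtain

$$
\mathbb E_tY+c\le-\omega\Big(\frac{wW}{10}+\frac{1-w}6-\frac1{50}\Big)\le-\frac3{50}\omega V .
$$

**Step 3: concentration.** Let $\eta=1/(300d)$. By Hoeffding's lemma and (10),

$$
\log\mathbb E_te^{\eta(Y-\mathbb E_tY)}\le18\eta^2\alpha^2V^2\le12d\eta^2\omega V=\frac2{50}\eta\omega V .
$$

Hence $\mathbb E_te^{\eta(Y+c)}\le e^{-\eta\omega/100}$. Let $n_t$ count the active rounds up to time $t$. By Ville's inequality, with probability at least $1-\delta$, for all $t$,

$$
\sum_{j\le t,\ j\text{ active}}(Y_j+c_j)+\frac{\omega n_t}{100}\le300d\log(1/\delta).
$$

By (10), overwriting an answer changes $Y$ by at most $12\alpha V\le8\beta d$. Also $\Phi_1\le1+d\log(1+\tau^{-2})\le2d+2dL$. On the same event, therefore,

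$$
\Phi_{t+1}+\frac{\omega n_t}{100}\le d(2L+\Lambda)\le3dL\qquad\text{for all }t\ge0 .
$$

**Step 4: the two claims.** Since $\Phi\ge0$, we get $n_t\le24000\,dL/\beta^2$, which is the stated bound. Since $G\ge0$, we also get $Q_t\le50d\,e^{3L/50}$. In a skipped round,

$$
\mathrm{err}_t^2\le u_tQ_t<50d\,e^{-2L+3L/50}\le50d\,e^{-L}\le\varepsilon^2.\qquad\square
$$

## G Supporting Lemmas

**Lemma 4 (Standard inequalities).**

(a) *Ville.* A nonnegative supermartingale $(Z_t)_{t\ge1}$ satisfies $\Pr[\sup_tZ_t\ge h]\le\mathbb EZ_1/h$ for every $h>0$.

(b) *Hoeffding.* If $|Y|\le B$, then $\log\mathbb Ee^{\eta(Y-\mathbb EY)}\le\eta^2B^2/2$ for every real $\eta$.

(c) *Fano.* If $X$ is uniform on $M\ge2$ points, any estimator based on $Z$ equals $X$ with probability at most $(I(X;Z)+\log2)/\log M$.

(d) *Change of measure.* For probability measures $P,P'$ and an event $E$,

$$
\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2,\qquad
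P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.
$$

The first follows from data processing. The second is the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2).

(e) *Flipped bits.* Let $\beta=1-2p$. A bit flipped independently with probability $p$ carries at most $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(1/2))\le\beta^2$ nats of conditional mutual information. If $p\in[1/4,1/2)$, then

$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(1-p)\big)=\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2 .
$$
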